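# A Morse Lemma for Nonlinear Semidefinite Programming with Nonsingular 0–1 Newton Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** KKT points of a nonlinear semidefinite program with one matrix constraint and $C^2$ data are classified under one assumption: the 0–1 generalized Jacobians used in the nonsmooth Newton method are nonsingular. Convexity, local optimality and strict complementarity are not assumed. If strict complementarity fails in $p\ge2$ dimensions, the determinants of these matrices have one of exactly $2(p+1)$ sign patterns. The pattern and one Morse index give a normal form of the problem under a local rank-preserving homeomorphism. The pattern also decides whether the KKT point survives all small perturbations, and it gives a sharp lower bound on the number of KKT points produced by a nondegenerate perturbation. Under the same assumption, the sign theorem and a degree formula hold for nonsymmetric linear complementarity problems.

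**Key words** nonlinear semidefinite programming, nonsmooth Newton method, Morse lemma, critical groups, topological degree

We study the nonlinear semidefinite program

$$\min_{X\in S^n} f(X)\quad\text{s.t.}\quad g(X)=0,\ X\succeq0, \tag{1}$$

with $f:S^n\to\mathbf R$ and $g:S^n\to\mathbf R^m$ of class $C^2$ and $m\ge 0$. The space $S^n$ of symmetric matrices carries the trace inner product. We write $A_+$ for the projection of $A$ onto the positive semidefinite cone $S^n_+$, and $A_-:=A_+-A$. The KKT points $Y=(X,\lambda,S)$ are the zeros of

$$\Theta(Y)=\Big(Df(X)+\sum_{r=1}^m\lambda_rDg_r(X)-S,\ \ g(X),\ \ (X-S)_+-X\Big). \tag{2}$$

At a KKT point $Y^*$, put $p:=n-\operatorname{rank}X^*-\operatorname{rank}S^*$ and $N:=p(p+1)/2$.

Li and Sun [1] solve $\Theta=0$ by a Newton method built on the 0–1 matrices of Malick and Sendov [2]. We call $Y^*$ *0–1 regular* if every matrix that this method may select at $Y^*$ is nonsingular. This is condition (4) in Corollary 1 of paper [1]. When the Hessian of the Lagrangian is positive semidefinite, that corollary identifies it with constraint nondegeneracy plus the strong second order sufficient condition.

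Strong regularity was characterized in papers [3–5] and shown to be equivalent to the Aubin property in papers [6,7]. Papers [8,9] give fast Newton-type methods under weaker conditions. These works do not describe how a KKT point that is not strongly regular splits under perturbation. The classical Morse lemma of constrained optimization [10] requires strict complementarity.

Our aim is to determine what 0–1 regularity means without convexity. For $N$ weakly active scalar inequalities, the analogous condition says that the principal minors of an $N\times N$ matrix are nonzero, and this allows any inertia. The semidefinite case is much more rigid. A 0–1 regular point has a *type* $(\varepsilon,k)$ with $\varepsilon=\pm1$ and $0\le k\le p$ (Theorem 1), and its reduced Hessian has $0$, $1$, $N-1$ or $N$ negative eigenvalues. The degenerate part of the objective is topologically equivalent to $\varepsilon q_k$ on $S^p_+$ (Theorem 2), where

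$$q_k(A):=\|A\|^2-\frac{(\operatorname{Tr}A)^2}{k+1/2}.$$

For $p\ge2$ the types $(-,k)$ are never strongly regular, and the B-subdifferential contains a singular element. Nevertheless, for $k<p$ such a point survives every small perturbation, and a nondegenerate one splits it into at least $\binom{p-1}{k}$ KKT points (Theorem 3). As far as we know, these results are new.

## 1 The 0–1 Newton Matrices

In this section we reduce the Newton matrices to an operator on $S^p$ and determine the signs of their determinants. After an orthogonal change of basis,

$$X^*=\operatorname{diag}(\Lambda_\alpha,0,0),\qquad S^*=\operatorname{diag}(0,0,\Lambda_\gamma),$$

with index sets $\alpha,\beta,\gamma$, where $|\beta|=p$ and $\Lambda_\alpha,\Lambda_\gamma$ are positive diagonal matrices. Put $\kappa:=\beta\cup\gamma$, $\mathscr A:=Dg(X^*)$ and $\Omega:=D^2f(X^*)+\sum_r\lambda_r^*D^2g_r(X^*)$.

For a linear operator $W$ on $S^p$, define $T_W$ on $S^n$ as follows. It keeps the $\alpha\alpha$ and $\alpha\beta$ blocks and annihilates the $\beta\gamma$ and $\gamma\gamma$ blocks. It multiplies the entry $(i,j)\in\alpha\times\gamma$ by $X^*_{ii}/(X^*_{ii}+S^*_{jj})$ and applies $W$ to the $\beta\beta$ block. Set

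$$\Phi(W)\Delta Y:=\big(\Omega\Delta X+\mathscr A^\dagger\Delta\lambda-\Delta S,\ \ \mathscr A\Delta X,\ \ T_W(\Delta X-\Delta S)-\Delta X\big).$$

By Lemma 11 in paper [5], $\partial_B\Theta(Y^*)$ consists of the $\Phi(W)$ with $W$ in the B-subdifferential of $A\mapsto A_+$ at $0\in S^p$.

A *cell* is a pair $ij$ with $1\le i\le j\le p$, and cells are ordered componentwise. A *staircase* is a downward closed set $\sigma$ of cells. The number of its diagonal cells is denoted by $\ell(\sigma)$. An orthogonal matrix $U=(u_1,\dots,u_p)$, called a *frame*, gives the orthonormal basis

$$E_{ii}=u_iu_i^{\mathrm T},\qquad E_{ij}=(u_iu_j^{\mathrm T}+u_ju_i^{\mathrm T})/\sqrt2\quad(i<j).$$

Let $W_{\sigma,U}$ be the orthogonal projector onto $\operatorname{span}\{E_c:c\in\sigma\}$. Staircases correspond to symmetric 0–1 matrices with nonincreasing rows. Thus the $\Phi(W_{\sigma,U})$ are the matrices admitted at $Y^*$ in paper [1]. They belong to $\partial_B\Theta(Y^*)$ [2].

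**Definition 1** The point $Y^*$ is *0–1 regular* if all $\Phi(W_{\sigma,U})$ are nonsingular. A linear operator $M$ on $S^p$, not necessarily self-adjoint, is *0–1 regular* if all matrices $M_{\sigma,U}:=(\langle E_c,ME_{c'}\rangle)_{c,c'\in\sigma}$ are nonsingular.

The subspace and the bilinear form of the strong second order sufficient condition [3] are

$$V:=\{D\in S^n:\mathscr AD=0,\ D_{\beta\gamma}=0,\ D_{\gamma\gamma}=0\},$$

$$b(D,D'):=\langle D,\Omega D'\rangle+2\langle D_{\alpha\gamma},\Lambda_\alpha^{-1}D'_{\alpha\gamma}\Lambda_\gamma\rangle .$$

Let $V_0:=\{D\in V:D_{\beta\beta}=0\}$ and $d:=\dim V_0$. Let $\mu$ be the number of negative eigenvalues of $b$ on $V_0$.

**Proposition 1** Suppose that $\Phi(0)$ is nonsingular. Then $D\mapsto(\mathscr AD,D_{\kappa\kappa})$ is onto, and $b$ is nondegenerate on $V_0$. There are a complement $V_1$ of $V_0$ in $V$ and a self-adjoint operator $M$ on $S^p$ such that

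$$b(D,D')=\langle D_{\beta\beta},MD'_{\beta\beta}\rangle\quad(D\in V,\ D'\in V_1), \tag{3}$$

$$\det\Phi(W)=\det\Phi(0)\,\det(WM+I-W)\quad\text{for all }W. \tag{4}$$

In particular, $Y^*$ is 0–1 regular if and only if $M$ is.

**Proof** The rows of $\Phi(0)$ include $\mathscr A\Delta X$ and $-\Delta X_{\kappa\kappa}$, which gives surjectivity.

Only the $\beta\beta$ block of the last component of $\Phi(W)$ depends on $W$. Let $\mathscr K$ be the kernel of the other rows. Its equations are $\Delta S=\Omega\Delta X+\mathscr A^\dagger\Delta\lambda$, $\Delta X\in V$ and

$$\Delta S_{\alpha\alpha}=0,\qquad\Delta S_{\alpha\beta}=0,\qquad\Delta S_{\alpha\gamma}=-\Lambda_\alpha^{-1}\Delta X_{\alpha\gamma}\Lambda_\gamma. \tag{5}$$

The map $\Delta Y\mapsto\Delta X_{\beta\beta}$ is a bijection from $\mathscr K$ onto $S^p$. Define $M\Delta X_{\beta\beta}:=\Delta S_{\beta\beta}$ for $\Delta Y\in\mathscr K$, and let $V_1$ consist of the corresponding $\Delta X$. Pairing $\Delta S$ with $D\in V$ gives (3), so $M$ is self-adjoint.

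Take the values of the other rows and $\Delta X_{\beta\beta}$ as coordinates. Then $\Phi(W)$ is block triangular with diagonal blocks $I$ and $-(WM+I-W)$. This proves (4). For $W=W_{\sigma,U}$, the last determinant in (4) is $\det M_{\sigma,U}$.

Finally, let $D\in V_0$ be $b$-orthogonal to $V_0$. There is a $\Delta\lambda$ with $b(D',D)=-\langle\mathscr AD',\Delta\lambda\rangle$ whenever $D'_{\kappa\kappa}=0$. Then $\Delta S:=\Omega D+\mathscr A^\dagger\Delta\lambda$ satisfies (5) with $\Delta X=D$. Hence $(D,\Delta\lambda,\Delta S)\in\ker\Phi(0)$ and $D=0$. □

We call $M$ the *reduced Hessian*.

For any 0–1 regular operator, the sign $\chi(\sigma)$ of $\det M_{\sigma,U}$ is independent of $U$. Indeed, $SO(p)$ is connected, and changing the sign of a column of $U$ does not change the determinant. We put $\chi(\emptyset)=1$. Three operations preserve 0–1 regularity.

- *Negation* multiplies $\chi(\sigma)$ by $(-1)^{|\sigma|}$.
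- *Compression* to the matrices with range in a subspace of dimension $r$ keeps $\chi(\sigma)$ for the staircases of order $r$.
- *Inversion.* By Jacobi's identity, the minor of $M^{-1}$ on the complement of $\sigma$ is $\det M_{\sigma,U}/\det M$. This complement is a staircase for the reversed frame.

For $p=2$ the four staircases form a chain. We call the three successive ratios of their signs the *triple* of $M$. Negation changes its signs, and inversion reverses its order.

**Lemma 1** Let $M$ be 0–1 regular on $S^p$, $p\ge2$, with $\chi(\{11\})=\chi(\{11,12\})=-1$. Then $MX\prec0$ for every nonzero $X\succeq0$. If $p=2$, the triple of $M$ is $(-,+,+)$.

**Proof** Compressing to a plane containing $x$ and $y$ reduces the inequality $y^{\mathrm T}M(xx^{\mathrm T})y<0$ to the case $p=2$. So let $p=2$, with triple $(-,+,e)$.

Put $L:=-M$ and $J(A):=2\det A=\langle A,\operatorname{adj}A\rangle$. The adjugate is a self-adjoint involution of $S^2$, and $|J(A)|\le\|A\|^2$. The form $\langle A,LA\rangle$ is positive at the nonzero zeros of $J$. By Finsler's lemma there is a number $a$ with

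$$\langle A,LA\rangle>aJ(A)\quad(A\ne0). \tag{6}$$

On the plane $A_{22}=0$ we have $J\le0$. If $a\le0$, the form is positive definite on this plane, contrary to $\chi(\{11,12\})=-1$. Thus $a>0$, and

$$\langle X,MX\rangle<0\quad(0\ne X\succeq0). \tag{7}$$

Suppose $e=-1$. Then $M^{-1}$ has the same triple, so for some $a'>0$,

$$\langle A,LA\rangle>a'J(LA)\quad(A\ne0). \tag{8}$$

Since $\det L<0$, the operator $L$ has an eigenvalue $-\nu<0$. At its eigenvector, (6) and (8) give $a>\nu$ and $a'\nu>1$. We can therefore choose $\theta\in(0,1)$ with $4\theta(1-\theta)aa'=1$. Adding (6) and (8) with weights $\theta$ and $1-\theta$ gives

$$J\Big(A-\frac{\operatorname{adj}(LA)}{2\theta a}\Big)<0\quad(A\ne0).$$

The linear map in parentheses is then injective but misses $I$, which is impossible. Hence $e=+1$.

It follows that $\langle B,M^{-1}B\rangle>0$ for every nonzero singular $B$. By (7), $MX$ is nonsingular for every $X$ in the convex set $\mathscr D:=\{X\succeq0:\operatorname{Tr}X=1\}$. So the inertia of $MX$ is constant on $\mathscr D$. If $M\mathscr D$ missed $-S^2_+$, separation would give $B\succeq0$ with $\langle B,MX\rangle>0$ on $\mathscr D$, contradicting (7). Thus $MX\prec0$ on $\mathscr D$. □

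**Theorem 1** Let $M$ be a 0–1 regular operator on $S^p$, $p\ge2$, not necessarily self-adjoint. There are unique $\varepsilon\in\{\pm1\}$ and $k\in\{0,\dots,p\}$ such that

$$\chi(\sigma)=\varepsilon^{|\sigma|}\operatorname{sgn}\big(k+\tfrac12-\ell(\sigma)\big)\quad\text{for all staircases }\sigma. \tag{9}$$

All $2(p+1)$ pairs occur for reduced Hessians of problems (1).

**Proof** *Step 1.* Let $c\neq c'$ be cells outside a staircase $\sigma$ such that $\sigma+c$ and $\sigma+c'$ are staircases. We show that

$$\chi(\sigma)\chi(\sigma+c+c')=\chi(\sigma+c)\chi(\sigma+c'). \tag{10}$$

The two cells are incomparable, say $c=ij$ and $c'=i'j'$ with $i<i'\le j'<j$. Let $C$ be the $2\times2$ Schur complement of $M_{\sigma,U}$ in $M_{\sigma+c+c',U}$. It suffices to find a frame in which $C_{cc'}=0$.

Suppose that some index $l$ occurs an even number of times, possibly zero, among $i,j,i',j'$. Changing the signs of $u_i$ and $u_l$ keeps $U$ in the same component of $O(p)$ and changes the sign of $C_{cc'}$. So this entry vanishes in some frame. Such an $l$ exists unless $p=4$, $c=14$ and $c'=23$.

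Suppose that (10) fails in this remaining case. Let $M_0$ and $M_1$ be the Schur complements on the cells $22,23,33$ obtained by eliminating $\{11,12,13\}$ and $\{11,12,13,14\}$, respectively. Both eliminated subspaces are invariant under rotations of $u_2,u_3$. Hence $M_0$ and $M_1$ are 0–1 regular operators on $S^2$.

The cases of (10) for the pairs $14,22$ and $14,33$ show that their triples have the same first and the same last entries. Their middle entries are opposite. Lemma 1 excludes the triples $(-,+,-)$ and $(+,-,+)$. After negating $M$ if necessary, one operator $M'$ has triple $(-,+,+)$ and the other, $M''$, has triple $(-,-,+)$. Lemma 1 applies to both $M'$ and $-(M'')^{-1}$.

The preceding argument, for $\sigma=\{11,12,13\}$, provides a frame with $C_{14,22}=0$. In this frame $M_0E_{22}=M_1E_{22}$. Therefore $M''E_{22}=M'E_{22}\prec0$, and applying $(M'')^{-1}$ gives $E_{22}\prec0$. This contradiction proves (10).

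*Step 2.* Any staircase to which $c$ can be added shrinks to the set of cells strictly below $c$ by deleting maximal cells one at a time. By (10), the ratio $\varepsilon_c:=\chi(\sigma+c)/\chi(\sigma)$ therefore depends only on $c$. Thus $\chi(\sigma)=\prod_{c\in\sigma}\varepsilon_c$. For $M^{-1}$, the sign of the cell $ij$ is $\varepsilon_{p+1-j,\,p+1-i}$.

*Step 3.* Let $i<j<p$. Let $\sigma$ consist of all cells in rows above $i$ and the cells to the left of $ij$ in row $i$. Its span is invariant under rotations of $u_j,u_{j+1}$. These rotations move $E_{ij}$ around the unit circle of $\operatorname{span}\{E_{ij},E_{i,j+1}\}$.

The Schur complement on this plane therefore has a definite quadratic form, and so a positive determinant. Hence $\varepsilon_{ij}=\varepsilon_{i,j+1}$. The same argument for $M^{-1}$ shows that the off-diagonal signs are constant in each column. They all have one value $\varepsilon$.

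*Step 4.* We show that at most one diagonal sign differs from $\varepsilon$. By negation assume $\varepsilon=1$, and suppose $\varepsilon_{ii}=\varepsilon_{jj}=-1$ with $i<j$. Compress to dimension $j$, invert, and compress to dimension $j-i+1\ge2$. The resulting operator $L$ and its inverse both satisfy the hypothesis of Lemma 1. Then $-LE_{11}\succ0$, and $-E_{11}=L^{-1}(-LE_{11})\prec0$. This is false, since $E_{11}$ is singular.

Let $k+1$ be the position of the exceptional diagonal sign, and put $k=p$ if there is none. This gives (9) and uniqueness. Finally, the operator

$$M^{\varepsilon,k}A:=\varepsilon\Big(A-\frac{\operatorname{Tr}A}{k+1/2}\,I\Big)$$

has the minors $\varepsilon^{|\sigma|}\big(1-\ell(\sigma)/(k+\frac12)\big)$. It is the reduced Hessian at $0$ of $\min\{\frac\varepsilon2q_k(X):X\succeq0\}$. □

We call $(\varepsilon,k)$ the *type* of $M$, or of $Y^*$. For $p\le1$ we set $\varepsilon=+1$ and define $k\in\{0,\dots,p\}$ by (9). The operators $M^{\varepsilon,k}$ are matrix analogues of Howe's complementarity problems of large degree [11].

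If $M$ is self-adjoint, Jacobi's signature rule shows that the number of negative eigenvalues of $M_{\sigma,U}$ is the number of $c\in\sigma$ with $\varepsilon_c=-1$. Together with (3), this gives the following.

**Corollary 1** At a 0–1 regular KKT point, the form $b$ has $\mu$, $\mu+1$, $\mu+N-1$ or $\mu+N$ negative eigenvalues on $V$.

The sign $\varepsilon$ decides whether the Newton method is well defined nearby.

**Corollary 2** Let $Y^*$ be 0–1 regular. If $\varepsilon=+1$, all elements of $\partial_B\Theta(Y^*)$ are nonsingular. If in addition $D^2f$ and $D^2g$ are locally Lipschitz, Algorithm 1 of paper [1] converges locally quadratically. If $\varepsilon=-1$, then $\Theta$ has a singular Fréchet derivative at points arbitrarily close to $Y^*$.

**Proof** Let $\varepsilon=+1$, and let $W$ be a limit of derivatives of the projection at nonsingular matrices with $r$ positive eigenvalues. In some frame $W$ is diagonal, with entries $w_c\in[0,1]$. They equal $1$ on $\sigma=\{ij:j\le r\}$ and $0$ outside $\sigma'=\{ij:i\le r\}$.

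Put $\omega=\{c:w_c>0\}$. Then $\det(WM+I-W)$ is a positive multiple of the determinant of

$$H:=M_{\omega,U}+\operatorname{diag}(1/w_c-1).$$

If $r\le k$, then $M_{\sigma',U}\succ0$, so $H\succ0$. If $r>k$, the block $M_{\sigma,U}$ of $H$ has a negative eigenvalue. By interlacing, $H$ has at most one nonpositive eigenvalue. So $H$ is nonsingular in both cases. With Lipschitz second derivatives $\Theta$ is strongly semismooth [12]. Newton's method with matrices from $\partial_B\Theta$ then converges quadratically near a zero at which all these matrices are nonsingular [13].

Let $\varepsilon=-1$. Put $A_\theta=\operatorname{diag}(1,-\theta,-R,\dots,-R)$ for $1/R\le\theta\le R$, and let $W_\theta$ be the derivative of the projection at $A_\theta$. For large $R$, the two end values of $W_\theta$ are close to the projectors of $\{11,12\}$ and $\{11\}$. So $\det\Phi(W_\theta)$ has opposite signs at the two ends.

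At $Y^*+s(\operatorname{diag}(0,A_\theta,0),0,0)$ the map $\Theta$ is $C^1$, and its derivative tends to $\Phi(W_\theta)$ as $s\downarrow0$. For each small $s$, the derivative is therefore singular for some $\theta$. □

## 2 Normal Form

In this section we show that the type and $\mu$ determine the local topology of problem (1). Compression to dimension $r$ changes type $(+,k)$ to $(+,\min\{k,r\})$. Inversion preserves $(+,p)$, and for $k<p$ it changes $(+,k)$ to $(+,p-k-1)$.

**Lemma 2** Let $M$ be a 0–1 regular operator of type $(+,k)$, not necessarily self-adjoint, and let $0\ne X\succeq0$.

(a) If $k=p$, then $MX\not\preceq0$.

(b) If $k<p$, then $MX\not\succeq0$.

**Proof** We use induction on $p$, the case $p=1$ being clear. For $k=0$ and $k=p-1$, part (b) follows from Lemma 1 applied to $M$ and $M^{-1}$, respectively. The remaining cases are preserved by inversion.

Suppose $S:=\eta MX\succeq0$, where $\eta=-1$ in (a) and $\eta=1$ in (b). If both $X$ and $S$ are nonsingular, move $X$ in a traceless direction until one of them first becomes singular. Both stay nonzero. Replacing $(M,X,S)$ by $(M^{-1},S,X)$ if necessary, we may assume that $X$ is singular. Compression to a hyperplane containing its range gives a counterexample of order $p-1$. □

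**Lemma 3** Any two quadratic forms on $S^p$ whose self-adjoint operators are 0–1 regular of the same type are joined, as functions on $S^p_+$, by a piecewise smooth family $h_t$ with the following properties. Each $h_t$ is positively homogeneous of degree two, is smooth on $S^p\setminus\{0\}$, and satisfies

$$\nabla h_t(A)\,A\ne0\quad(0\ne A\succeq0). \tag{11}$$

**Proof** We may assume $\varepsilon=+1$. By Euler's identity, (11) can fail only where $h_t(A)=0$. For $k=p$ both forms are positive definite, and the segment between them works.

Let $k<p$, and let $Q(A)=\langle A,MA\rangle$ be either form. It has exactly one negative eigenvalue, and it is positive on nonzero matrices of rank at most $k$. Write $\mathscr D:=\{A\in S^p_+:\operatorname{Tr}A=1\}$.

By Lemma 2(b), $M\mathscr D$ misses $S^p_+$. Separation gives $B\succeq0$ with $MB\prec0$, so $Q(B)<0$. The same argument for compressions shows:

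(∗) Every subspace of dimension greater than $k$ contains the range of some $B'\in\mathscr D$ with $Q(B')<0$.

Put $R:=-\sqrt{2/|Q(B)|}\,MB\succ0$. Splitting $A$ along $B$ and its $Q$-orthogonal complement shows that $|A|_0^2:=Q(A)+\langle R,A\rangle^2$ is positive definite. Thus $Q=uv$, where

$$u(A):=|A|_0-\langle R,A\rangle,\qquad v(A):=|A|_0+\langle R,A\rangle.$$

Here $u$ is convex, and $v>0$ on $\mathscr D$.

Let $e_{k+1}(A)$ be the elementary symmetric polynomial of degree $k+1$ in the eigenvalues of $A$. Its $(k+1)$-st root is concave on $S^p_+$ [14]. For $a,\eta>0$, the function

$$w(A):=\operatorname{Tr}A-a\,e_{k+1}\big(A+\eta(\operatorname{Tr}A)I\big)^{1/(k+1)}$$

is therefore convex on $S^p_+$, and it is smooth near $S^p_+\setminus\{0\}$.

The compact set $\mathscr D\cap\{Q\le0\}$ consists of matrices of rank greater than $k$. Choose $a$ so large that $w<0$ on this set for every $\eta\ge0$. Then choose $\eta$ so small that $w>0$ on the matrices in $\mathscr D$ of rank at most $k$. One pair $a,\eta$ serves both forms.

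Define

$$u_t:=(1-t)u+tw,\qquad h_t:=u_t\cdot\big((1-t)v+t\operatorname{Tr}\big).$$

A homogeneous cut-off, equal to one near $S^p_+\setminus\{0\}$, extends $h_t$ to $S^p$.

If (11) fails at $A$, then $u_t(A)=0$ and $\nabla u_t(A)A=0$. In particular $\operatorname{rank}A>k$. Take $B'$ from (∗) for the range of $A$. Convexity gives

$$0>u_t(B')\ge u_t(A)+\langle\nabla u_t(A),B'-A\rangle=0,$$

a contradiction. Both forms are thus joined to the same function $w\cdot\operatorname{Tr}$. □

We can now prove the Morse lemma. Let $\mathscr C:=\mathbf R^d\times S_+^{|\kappa|}$, with points $z=(y,Z)$.

**Theorem 2** Let $Y^*$ be a 0–1 regular KKT point of (1), of type $(\varepsilon,k)$. There is a homeomorphism $\psi$ from a neighborhood of $0$ in $\mathscr C$ onto a neighborhood of $X^*=\psi(0)$ in the feasible set such that $\operatorname{rank}\psi(y,Z)=|\alpha|+\operatorname{rank}Z$ and

$$f(\psi(y,Z))=f(X^*)-\sum_{i\le\mu}y_i^2+\sum_{i>\mu}y_i^2+\varepsilon q_k(Z_{\beta\beta})+\operatorname{Tr}Z_{\gamma\gamma}. \tag{12}$$

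**Proof** *Step 1: a smooth chart.* Put $\pi(y):=-\sum_{i\le\mu}y_i^2+\sum_{i>\mu}y_i^2$. By Proposition 1 there is a linear map $y:S^n\to\mathbf R^d$ that vanishes on $V_1$, is bijective on $V_0$, and satisfies $\frac12b(D,D)=\pi(y(D))$ on $V_0$. With $R:=\operatorname{diag}(I,\Lambda_\gamma^{1/2})$, set

$$Z(X):=R\,(X_{\kappa\kappa}-X_{\kappa\alpha}X_{\alpha\alpha}^{-1}X_{\alpha\kappa})\,R.$$

By Proposition 1 again,

$$X\mapsto\big(g(X),\,y(X-X^*),\,Z(X)\big) \tag{13}$$

is a local $C^2$ diffeomorphism. It identifies the feasible set locally with $\mathscr C$, and $\operatorname{rank}X=|\alpha|+\operatorname{rank}Z$. Let $\varphi(y,Z)$ be $f-f(X^*)$ in these coordinates on $\{g=0\}$.

The function $f+\langle\lambda^*,g\rangle-\operatorname{Tr}Z_{\gamma\gamma}$ has zero gradient and Hessian $b$ at $X^*$. By (3), $\varphi=\varphi^0+r$, where

$$\varphi^0(y,Z):=\pi(y)+\tfrac12\langle Z_{\beta\beta},MZ_{\beta\beta}\rangle+\operatorname{Tr}Z_{\gamma\gamma}.$$

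The remainder $r$ is $C^2$, with $r(0)=0$ and $Dr(0)=0$. The form $D^2r(0)$ vanishes on the subspace $\{Z_{\beta\gamma}=0,\ Z_{\gamma\gamma}=0\}$.

For $s>0$ define

$$\delta_s(y,Z):=(sy,D_sZD_s),\qquad D_s:=\operatorname{diag}(s^{1/2}I_\beta,\,sI_\gamma).$$

These maps preserve $\mathscr C$, and $\varphi^0\circ\delta_s=s^2\varphi^0$. As $s\downarrow0$, $s^{-1}\delta_s$ tends to the projection onto the above subspace. Hence

$$s^{-2}r\circ\delta_s\to0\quad\text{in }C^2\text{ on bounded sets}. \tag{14}$$

The function $\rho(y,Z):=\big(\|y\|^2+(\operatorname{Tr}Z_{\beta\beta})^2+\operatorname{Tr}Z_{\gamma\gamma}\big)^{1/2}$ satisfies $\rho\circ\delta_s=s\rho$. The set $\Sigma:=\mathscr C\cap\{\rho=1\}$ is compact.

*Step 2: a deformation.* Join $\varphi$ to $\varphi^0$ by the family $\varphi^0+(1-t)r$. Then join $\varphi^0$ to the normal form by $\pi(y)+h_t(Z_{\beta\beta})+\operatorname{Tr}Z_{\gamma\gamma}$, with $h_t$ from Lemma 3. Let $\varphi_t$, $0\le t\le1$, be any one of the finitely many smooth pieces. Both $\nabla\varphi_t$ and $\partial_t\varphi_t$ are locally Lipschitz.

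Put $\varphi_{t,s}:=s^{-2}\varphi_t\circ\delta_s$. For $\hat z=(\hat y,\hat Z)\in\Sigma$, write

$$(v,G):=\nabla\varphi_{t,s}(\hat z),\qquad \nu:=\|v\|^2+2\operatorname{Tr}(G\hat ZG).$$

For the families from Lemma 3, we have $\varphi_{t,s}=\varphi_t$ and $G=\operatorname{diag}(\nabla h_t(\hat Z_{\beta\beta}),I)$. If $\nu=0$, then $\hat y=0$ and $G\hat Z=0$. So the $\gamma$ rows of $\hat Z$ vanish, and (11) gives $\hat z=0$, which is not in $\Sigma$. By compactness and (14), $\nu$ is bounded away from zero for every piece and all small $s$.

*Step 3: the flow.* We use a weighted form of Kuo's vector field [15,16], chosen tangent to the congruence orbits. At $z=\delta_s\hat z$, with $s=\rho(z)$, put

$$\xi_t(z):=-\frac{\partial_t\varphi_{t,s}(\hat z)}{\nu}\ \delta_s\big(v,\ G\hat Z+\hat ZG\big).$$

This field is locally Lipschitz on a punctured neighborhood of $0$ in $\mathscr C$. For some constant $K$,

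$$D\varphi_t(z)\xi_t(z)=-\partial_t\varphi_t(z),\qquad|D\rho(z)\xi_t(z)|\le K\rho(z). \tag{15}$$

Its $Z$ component has the form $HZ+ZH^{\mathrm T}$, with $H$ locally Lipschitz. Trajectories are therefore obtained as $Z(t)=B(t)Z(0)B(t)^{\mathrm T}$, where $\dot B=HB$ and $B(0)=I$. They stay in $\mathscr C$ and preserve rank.

By (15), $\varphi_t$ is constant along a trajectory, and $\rho$ changes by a factor between $e^{-K}$ and $e^K$. Trajectories starting near $0$ thus exist on $[0,1]$, forwards and backwards. The time-one map extends to a local homeomorphism fixing $0$ and carrying $\varphi_0$ to $\varphi_1$. Composing the inverses of these maps with the inverse of the chart (13) gives $\psi$. □

**Corollary 3** Let $Y^*$ be 0–1 regular and $p\ge2$. Then $X^*$ is a local minimizer if and only if $\mu=0$ and the type is $(+,p)$ or $(-,0)$. In the first case, constraint nondegeneracy and the strong second order sufficient condition hold. In the second case, $b$ has $N-1$ negative eigenvalues on $V$.

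**Proof** On $\mathscr D$ the function $\|A\|^2$ takes exactly the values in $[1/p,1]$. So $\varepsilon q_k\ge0$ on $S^p_+$ precisely for the two stated types. Now use (12), Proposition 1 and the signature rule. □

Thus at local minimizers the implication (4) ⇒ (6) of Corollary 1 in paper [1] survives without convexity, with exactly one exceptional type. An example of that type is $\min\{(\operatorname{Tr}X)^2-\frac12\|X\|^2:X\succeq0\}$.

## 3 Perturbation Analysis

In this section we count the KKT points of nearby problems. Homology has coefficients in $\mathbf Z_2$. Let $\binom{p-1}{k}_t$ be the Gaussian binomial coefficient, which is zero for $k=p$. For $k<p$ it is the Poincaré polynomial of the Grassmannian of $k$-planes in $\mathbf R^{p-1}$. Define

$$\mathscr P_{+,p}(t):=1,\qquad\mathscr P_{+,k}(t):=0\ \ (k<p),\qquad\mathscr P_{-,k}(t):=t^{k(k+3)/2}\binom{p-1}{k}_t.$$

Let $\mathscr F^*$ be the set of feasible $X$ with $f(X)\le f(X^*)$. The *critical groups* of $X^*$ are $C_j:=H_j(\mathscr F^*,\mathscr F^*\setminus\{X^*\})$.

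**Proposition 2** At a 0–1 regular KKT point of type $(\varepsilon,k)$,

$$\sum_j(\dim C_j)\,t^j=t^\mu\mathscr P_{\varepsilon,k}(t).$$

**Proof** By excision we may use (12) on all of $\mathscr C$. Contract the $y_i$ with $i>\mu$ to zero, and contract the $\gamma$ rows and columns of $Z$ by congruence. This preserves both the sublevel set and the punctured sublevel set. What remains is the cone

$$\mathscr E:=\{(y,A)\in\mathbf R^\mu\times S^p_+:\varepsilon q_k(A)\le\|y\|^2\}.$$

Its local homology at $0$ is its Borel–Moore homology.

Put $\mathscr E_0:=\{A\succeq0:\varepsilon q_k(A)\le0\}$. The complement of $\mathbf R^\mu\times\mathscr E_0$ in $\mathscr E$ is empty or a product with $[0,\infty)$, so its Borel–Moore homology vanishes. Hence

$$C_j\cong\widetilde H_{j-\mu-1}(\mathscr D\cap\mathscr E_0).$$

The set $\mathscr D\cap\mathscr E_0$ is empty for the types $(+,p)$ and $(-,0)$. It is nonempty and convex for $(-,p)$ and for $(+,k)$ with $k<p$. This settles those types.

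Let $\varepsilon=-1$ and $1\le k<p$. Order eigenvalues decreasingly. On $\mathscr D\cap\mathscr E_0$ we have $\lambda_1(A)\ge\|A\|^2>1/(k+1)$, so $\lambda_1(A)>\lambda_{k+1}(A)$. Normalize $(A-t\lambda_{k+1}(A)I)_+$ to trace one, for $0\le t\le1$. Differentiation and the Cauchy–Schwarz inequality show that its norm does not decrease with $t$. This is a deformation retraction onto

$$\mathscr D_k:=\{A\in\mathscr D:\operatorname{rank}A\le k\}.$$

The homology of $\mathscr D_k$ is computed by a classical device (compare [17]). Let $\mathscr B\subset\mathscr D_k$ consist of the matrices whose leading block $A'$ of order $p-1$ has rank less than $k$. This set is closed and star-shaped about $\operatorname{diag}(0,\dots,0,1)$.

A point of $\mathscr D_k\setminus\mathscr B$ is determined by three data: the $k$-plane $\operatorname{range}A'$, a positive definite form on it up to scale, and the vector $x$ in it for which the off-diagonal block is $A'x$. So $\mathscr D_k/\mathscr B$ is the Thom space of a vector bundle of rank $k(k+1)/2-1+k$ over the Grassmannian. The Thom isomorphism completes the proof. □

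Call a KKT point *nondegenerate* if it is strictly complementary and its Newton matrix is nonsingular. This is the case $p=0$ of Definition 1, and $\mu$ is then its *Morse index*.

We use the following form of the Morse inequalities [18,19]. Let $e$ be a $C^{1,1}$ function on a Euclidean space whose only critical point in a closed ball is its center $0$. Let $\tilde e$ be $C^{1,1}$, with gradient sufficiently close to $\nabla e$ on the ball and with finitely many critical points $z$ there. Then

$$\sum_z\dim C_j(\tilde e,z)\ge\dim C_j(e,0)\quad\text{for all }j. \tag{16}$$

**Theorem 3** Let $Y^*$ be a 0–1 regular KKT point of type $(\varepsilon,k)$, and let $\mathscr N$ be a sufficiently small neighborhood of $X^*$.

(a) Let the type be $(+,p)$, or $(-,k)$ with $k<p$. Then every problem whose data $(\tilde f,\tilde g)$ are sufficiently $C^2$-close to $(f,g)$ on $\mathscr N$ has a KKT point with $X\in\mathscr N$. If all these points are nondegenerate, the number with Morse index $j$ is at least the coefficient of $t^j$ in $t^\mu\mathscr P_{\varepsilon,k}(t)$. For type $(-,k)$ there are then at least $\binom{p-1}{k}$ of them.

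(b) For each remaining type, there are arbitrarily $C^2$-small perturbations of $f$ with no KKT point in $\mathscr N$.

**Proof** Use the chart (13) with $\tilde g$ in place of $g$. The perturbed objective becomes, up to a constant, a function $\tilde\varphi$ that is $C^2$-close to $\varphi$ on a fixed closed ball $\mathbf B$. KKT points correspond to stationary points of $\tilde\varphi$ on $\mathscr C$, that is, to solutions in $\mathscr C$ of

$$\nabla_y\tilde\varphi=0,\qquad\nabla_Z\tilde\varphi\succeq0,\qquad(\nabla_Z\tilde\varphi)Z=0.$$

The bound on $\nu$ in the proof of Theorem 2 shows that $0$ is an isolated stationary point of $\varphi$.

(a) Take $\tau>\max_{\mathbf B}\|D^2\varphi\|$ and form the Moreau envelope

$$e(z):=\min_{w\in\mathscr C\cap\mathbf B}\ \varphi(w)+\frac\tau2\|w-z\|^2.$$

The minimizer $w_\tau(z)$ is unique and Lipschitz, and $\nabla e(z)=\tau(z-w_\tau(z))$. The critical points of $e$ in the interior of $\mathbf B$ are the stationary points of $\varphi$. The same holds for the envelope $\tilde e$ of $\tilde\varphi$. By strong convexity, $\nabla\tilde e$ is uniformly close to $\nabla e$.

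The critical groups also agree. Let $z_0$ be stationary with value $c$. The set $\mathscr C\cap\mathbf B\cap\{\varphi\le c\}$ lies in $\{e\le c\}$, and $w_\tau$ maps the second set into the first. In the second set, the segment from $z$ to $w_\tau(z)$ joins the identity to $w_\tau$. In the first set, $w_{\tau/t}$ does so, with the identity at $t=0$.

Each homotopy strictly lowers the function value whenever it moves a point. So each fixes $z_0$ and sends no other point to $z_0$. The two pairs defining the critical groups are therefore homotopy equivalent. The same argument applies to $\tilde\varphi$.

Part (a) now follows from (16) and Proposition 2, applied to $Y^*$ and to each nondegenerate perturbed point.

(b) Here $p\ge1$. Suppose that $\varphi-\theta_j\operatorname{Tr}Z_{\beta\beta}$ has a stationary point $z_j$ in a fixed small ball, for some $\theta_j\downarrow0$. Then $z_j\to0$. Put $s_j:=\max\{\theta_j,\rho(z_j)\}$. A subsequence of $(\delta_{s_j}^{-1}z_j,\ \theta_j/s_j)$ converges to some $(z,\theta)\ne0$.

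By (14), $z$ is stationary for $\varphi^0-\theta\operatorname{Tr}Z_{\beta\beta}$. Hence $y=0$, the $\gamma$ rows of $Z$ vanish, and $A:=Z_{\beta\beta}\succeq0$ satisfies $MA\succeq\theta I$. Since $(z,\theta)\ne0$, we have $A\ne0$. For type $(+,k)$ with $k<p$, this contradicts Lemma 2(b). For type $(-,p)$, it contradicts $M\prec0$. □

**Example 1** The bound $\binom{p-1}{k}$ is attained for every $p\ge2$ and $k<p$. Consider

$$\min\{-\tfrac12q_k(X)+\langle Q,X\rangle:X\succeq0\},\qquad Q=\operatorname{diag}(\zeta_1,\dots,\zeta_p),$$

where $\zeta_1>\dots>\zeta_{p-1}$ are close to $0$ and $\zeta_p=-1$. The KKT conditions give $X+S=Q+tI$ with $t=\operatorname{Tr}X/(k+\frac12)$. Thus $t\ge1$. The matrices $X$ and $S$ commute with $X+S$, so they are diagonal.

With $\mathscr J:=\{i:X_{ii}>0\}$ we obtain

$$t\big(k+\tfrac12-|\mathscr J|\big)=\sum_{i\in\mathscr J}\zeta_i.$$

This gives $t\ge1$ exactly when $p\in\mathscr J$ and $|\mathscr J|=k+1$, and then $t$ is close to $2$. So there are exactly $\binom{p-1}{k}$ KKT points, all strictly complementary. For $k=p$ the same calculation shows that there are none.

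These points correspond to the solutions $A=X-S=\operatorname{diag}(a_i)$ of $F(A)=-Q$, where $F(A):=M^{-,k}A_+-A_-$. For $i<j$, the derivative $DF(A)$ multiplies the entry $ij$ by $-(|a_i|-|a_j|)/(a_i-a_j)$. This number is nonzero, and it is negative exactly when $i\in\mathscr J$. On diagonal matrices the determinant is $(-1)^{|\mathscr J|}\big(1-|\mathscr J|/(k+\frac12)\big)$. Hence all the points are nondegenerate, and

$$\operatorname{sgn}\det DF(A)=(-1)^{k+\sum_{i\in\mathscr J}(p-i)}. \tag{17}$$

By homogeneity, $Q$ can be scaled to be arbitrarily small.

For a nonsymmetric operator there is no objective function, but the type still determines the degree. The semidefinite linear complementarity problem $X\succeq0$, $S=MX+Q\succeq0$, $XS=0$ is the equation $F_M(X-S)=-Q$, where $F_M(A):=MA_+-A_-$.

**Theorem 4** Let $M$ be a 0–1 regular operator on $S^p$, $p\ge1$, of type $(\varepsilon,k)$, not necessarily self-adjoint. Then $F_M$ is proper and

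$$\deg F_M=\mathscr P_{\varepsilon,k}(-1).$$

In particular, for type $(-,k)$ with $k<p$ and $pk$ even,

$$|\deg F_M|=\binom{\lfloor(p-1)/2\rfloor}{\lfloor k/2\rfloor},$$

and the complementarity problem is solvable for every $Q$.

**Proof** Write $X=A_+$ and $S=A_-$, and let $\mathscr U$ be the range of $X$. If $F_M(A)=0$, compression to $\mathscr U$ gives $X=0$, and then $S=0$. Being positively homogeneous, $F_M$ is proper.

For type $(+,p)$, Lemma 2(a) shows that $-I$ has only the preimage $-I$. Near this point $F_M$ is the identity, so the degree is $1$. For type $(+,k)$ with $k<p$, Lemma 2(b) shows that $I$ has no preimage, so the degree is $0$.

Let $\varepsilon=-1$, so that $L:=-M$ has type $(+,k)$. Write $\lambda_i=\lambda_i(X)$, with $\lambda_{p+1}:=0$. For $0<\eta<1$ put

$$h(X):=\min\{X,\eta\lambda_1I\}-2\lambda_{k+1}I,$$

where the minimum is applied to the eigenvalues. We claim that, for small $\eta$,

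$$(1-t)LX+t\,h(X)+S\ne0\quad(A\ne0,\ 0\le t\le1). \tag{18}$$

Suppose equality holds. Then $X\ne0$. On $\mathscr U$, the matrix $h(X)$ is positive definite if $\lambda_{k+1}=0$, and it has a negative eigenvalue otherwise. So $t<1$, and the compression of $LX$ to $\mathscr U$ is a nonpositive multiple of that of $h(X)$.

If $2\lambda_{k+1}\ge\eta\lambda_1$, then $h(X)\preceq0$ and $\dim\mathscr U>k$. This contradicts Lemma 2(b).

Otherwise $LX$ is negative semidefinite on the span of the eigenvectors of $X$ with eigenvalues at least $\eta\lambda_1$. Suppose this occurs for a sequence $\eta\downarrow0$, and normalize $\lambda_1=1$. A limit $\bar X$ is nonzero and has rank at most $k$, and $L\bar X$ is negative semidefinite on its range. This contradicts Lemma 2(a) and proves (18).

Thus $F_M$ has the degree of $A\mapsto-h(X)-S$. One small $\eta$ serves both $M$ and $M^{-,k}$, so their degrees agree. The latter is the sum of the signs (17). This sum is $\mathscr P_{-,k}(-1)$, by the identity

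$$\sum_{\mathscr I\subset\{1,\dots,p-1\},\ |\mathscr I|=k}t^{\sum_{i\in\mathscr I}i}=t^{k(k+1)/2}\binom{p-1}{k}_t .$$

The last assertion is the value of the Gaussian binomial coefficient at $-1$. □

## 4 Conclusion

For a $C^2$ program with one semidefinite constraint, nonsingularity of the 0–1 Newton matrices leaves $2(p+1)$ types of KKT points when $p\ge2$. We have determined their topological normal forms, their critical groups, and which of them persist under perturbation. The coordinate change in Theorem 2 is only claimed to be a homeomorphism. We have not decided whether the operators of each type form a connected set, and we have not treated problems with several degenerate blocks.
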